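# RareFix: A Sharp Squared-Logarithmic Limit on Quality Guarantees for Budget Limited Find-Fix-Verify

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a crowdsourced workflow such as Find-Fix-Verify, an answer can be checked only after a worker has proposed it. The BudgetFix algorithm spends a budget $B$ on this workflow and aims for an error probability that is exponentially small in $B$. We determine how good such a guarantee can be. We measure an instance by a cost $C$ that weights each wrong answer by the probability that it is proposed before the right one. We adopt the assumptions of BudgetFix, together with a known lower bound $\rho$ on the probability of proposing the right answer. Let $\lambda$ be the least factor for which one algorithm has error at most $\exp(-(1-o(1))B/(\lambda C))$ on every instance as $B\to\infty$. We prove that $\lambda\sim\ln^2(1/\rho)/(4\pi)$ as $\rho\to0$, whereas ordinary best arm identification loses a single logarithm. The lower bound covers all adaptive algorithms, and a new one-pass algorithm, RareFix, attains it. With $d$ unchecked proposal phases and a cost weighted phase by phase, the factor is asymptotic to $d\ln^{d+1}(1/\rho)/(4\pi^d)$.

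**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Theory

**Keywords:** crowdsourcing, find-fix-verify, fixed budget, lower bounds

## 1. INTRODUCTION

Many crowdsourced jobs have no fixed menu of answers. When a sentence is corrected or translated, some workers must suggest solutions before others can judge them. The Find-Fix-Verify (FFV) workflow [2] is the standard example: workers locate a mistake, propose corrections, and vote on the proposals.

An agent that runs this workflow on a limited budget must decide how much attention an unpopular proposal deserves. BudgetFix, due to Tran-Thanh et al. [17], keeps a capped shortlist and runs Successive Rejects (SR) [1] on it. A small cap loses the right answer when that answer is rare. A large cap spreads votes over many implausible rivals when it is common. Since the agent does not know which case it faces, we ask how well one algorithm can serve all cases at once.

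To make this precise, we compare an algorithm's error exponent with $1/C$, where $C$ is the cost of waiting for the right answer and separating it from the rivals that appear in the meantime. We call the worst-case ratio the *overhead*. Let $\rho$ be a known lower bound on the probability of proposing the right answer in each phase, and let $\ell=\ln(1/\rho)$. Our contributions concern large budgets and small $\rho$:

- Under the three assumptions of [17], the optimal overhead for FFV is $(1+O(\ell^{-1/2}))\,\ell^2/(4\pi)$. The lower bound holds even if the agent may return to earlier phases and knows the proposal distribution, which can be taken to be Zipf's law.
- RareFix attains this value. It is a version of SR in which a candidate's votes depend on the popularity of its surviving rivals. Its analysis rests on a new inequality for sequential sums of Hilbert's kernel.
- If $d$ proposal phases precede a single voting phase, the optimal overhead is $(1+O(\ell^{-1/2}))\,d\,\ell^{d+1}/(4\pi^d)$ for fixed $d$. It falls to $\Theta(\ell)$ if the agent is told how rare the right answer is in each phase.

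Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents RareFix, Section 5 proves the matching lower bounds, and Section 6 closes with limitations.

## 2. RELATED WORK

**Crowdsourcing on a Budget.** Budget lower bounds are known for tasks with a fixed set of labels [12, 14]. BudgetFix [17] and its successor Budgeteer [18] treat interdependent phases and state upper bounds on the error. The rate in Theorem 4 of [17] does not depend on how closely the crowd's votes are split. No algorithm can have such a rate (Section 5.1), so we work with instance-dependent guarantees. Dughmi et al. [6] study generation with costly verification, under an expected-cost objective.

**Best Arm Identification.** With $K$ arms and sum of inverse squared gaps $H$, SR has error exponent $\Omega(1/(H\log K))$ [1]. Carpentier and Locatelli [3] proved that the logarithm is necessary when $H$ is unknown; see [5, 7] for further impossibility results. Equally likely proposals recover that setting. We borrow the device of raising one arm at a time from [3]. Comparing the best arm with many survivors at once also underlies the refined analysis of SR in [19].

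Algorithms for unknown reservoirs or many good arms lose logarithmic factors as well [11, 20]. Grossman and Moshkovitz [9] and Gong and Sellke [8] obtain a squared logarithm *of the budget*, caused by acceptable arms of intermediate quality. Here exactly one answer is acceptable, repeated proposals are recognised, and the error remains exponential in $B$.

**Kernel Inequalities.** Our square-root symmetrisation and the constant $\pi$ come from Hilbert's inequality [10], which Chung et al. [4] applied to self-organising lists. Leinster and Meckes [15] relate sums of reciprocal kernel loads to a quadratic form when all points are present at once. We need a sequential version, whose analogue for graphs is the layering argument of [16].

## 3. PROBLEM DEFINITION

### 3.1 The Workflow

A sentence has one mistake, at position $x^t$, with one correction $y^t$. Responses are independent and come from unknown distributions with finite supports.

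**Find** costs $c^X$ and returns position $x$ with probability $p_x$.

**Fix** costs $c^Y$ and is applied to a position $x$ that has been returned. It gives a correction with probability $\alpha_x$, and No-Fix otherwise. At $x^t$, correction $y$ has probability $q_y$.

**Verify** costs $c^Z$ and approves or rejects a proposed pair. The pair $(x^t,y)$ is approved with probability $\mu_y$.

All prices are positive. The first three assumptions below are those of [17]. We add the fourth because they do not ensure that $y^t$ is ever proposed.

**Assumption 1:** $p_{x^t}\ge p_x$ for all $x$.

**Assumption 2:** $\alpha_{x^t}>1/2>\alpha_x$ for all $x\ne x^t$.

**Assumption 3:** $\mu_{y^t}>1/2$, and every other pair is approved with probability below $1/2$.

**Assumption 4:** $p_{x^t},q_{y^t}\ge\rho$, where $\rho>0$ is known.

### 3.2 Guarantees under a Budget

Consider a list with proposal probabilities $q$, approval rates $\mu$ and correct element $t$. Put $\Delta_t=\mu_t-1/2$ and $\Delta_z=\mu_t-\mu_z$ for $z\neq t$, so that $\Delta_z\ge\Delta_t$. Define

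$$H(q,\mu)=\sum_z\frac{q_z}{q_z+q_t}\,\Delta_z^{-2}.$$

The weight of $z\ne t$ is the probability that $z$ is proposed before $t$. Thus, apart from the term for $t$, this is the expected bandit complexity of the list collected until the right answer appears. The *cost* of an FFV instance is

$$C=\frac{c^X}{p_{x^t}}+c^YH(p,\alpha)+\frac{c^Y}{q_{y^t}}+c^ZH(q,\mu).$$

An algorithm may request tasks adaptively, at random and in any order, but never spends more than $B$. Its *exponent* on an instance is $\liminf_{B\to\infty}-B^{-1}\ln P(\text{error})$. Its *overhead* on a class is the least $\lambda$ such that the exponent is at least $1/(\lambda C)$ on every instance in the class.

### 3.3 Longer Workflows

A *depth-$d$ instance* is a finite rooted tree whose leaves, at depth $d$, are the candidate answers. A task at an internal node returns child $v$ with probability $q(v)>0$, and nothing with the remaining probability. A *rollout* follows such tasks down from the root, and costs at most $c^P$, the sum of the $d$ phase prices. A vote on a discovered leaf $y$ costs $c^Z$ and approves with probability $\mu_y$.

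Let $q_i(y)$ be the probability of the $i$th edge on the path to $y$, and let $Q(y)=\prod_iq_i(y)$. One leaf $t$ has $\mu_t>1/2$ and $q_i(t)\ge\rho$ for all $i$. All others have $\mu_y<1/2$. Set

$$\kappa(y,z)=\prod_{i=1}^d\frac{q_i(z)}{q_i(z)+q_i(y)},\qquad H=\sum_z\kappa(t,z)\Delta_z^{-2},\qquad C=\frac{c^P}{Q(t)}+c^ZH.$$

A rival is therefore discounted if it is comparatively rare in any phase. Since $\kappa(t,t)=2^{-d}$,

$$\Delta_z^{-2}\le\Delta_t^{-2}\le2^dH\quad\text{for all }z.\tag{1}$$

FFV can be solved as two depth-1 problems in series, where the first treats a Fix response other than No-Fix as an approval. Without Assumptions 1 and 2, it is a depth-2 problem.

Throughout, $\ell=\ln(1/\rho)$ is sufficiently large, and implicit constants depend only on $d$ unless stated otherwise.

## 4. THE RareFix ALGORITHM

We first describe a voting procedure for known proposal probabilities and bound its cost. We then estimate the probabilities and divide the budget.

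### 4.1 The Voting Procedure

The procedure *WeightedReject* receives parameters $T>0$ and $M\ge2$, and a list $U$ of $N$ candidates with vectors $(q_1(y),\dots,q_d(y))$. Here $\kappa$ and $H$ are computed from this list. The *load* of $y$ in $A\subseteq U$ is

$$\Lambda_A(y)=\sum_{z\in A}\kappa(y,z).$$

Starting from $A=U$, repeat the following until $A$ is empty:

1. Bring the number of votes on each $y\in A$ up to $n_A(y)=\lceil T/\Lambda_A(y)\rceil$.
2. Choose $y\in A$ with the lowest empirical approval rate. Mark it as a *finalist* if $\Lambda_A(y)<M$, and remove it from $A$.

Then give each finalist $\lceil2^{d+1}T\rceil$ fresh votes and return one with the most fresh approvals. Loads only decrease, so step 1 is well defined. The last candidate removed is always a finalist.

The cost is governed by

$$\Phi(U)=\max_{y_1,\dots,y_N}\ \sum_{k=1}^N\frac1{\sum_{i\le k}\kappa(y_k,y_i)},$$

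where the maximum is over orderings of $U$. Write $s_i(y)=\ln(1/q_i(y))$. For $h>0$, the *cell of mesh $h$* with index $j\in\mathbb Z_{\ge0}^d$ consists of the candidates with $\lfloor s_i(y)/h\rfloor=j_i$ for all $i$. Let $N_j$ be its size and $|j|=\sum_i j_i$.

**THEOREM 1.** *Let $G$ be the number of nonempty cells of mesh 1, and let $F=\min\{M\Phi,4^dMG\}$. WeightedReject uses at most $T(\Phi+2^{d+1}F)+2N$ votes. If $t\in U$, its error probability is at most*

$$2^N\exp\{-2(1-1/M)^2\,T/H\}.$$

PROOF. List the candidates in reverse order of removal. When $y_k$ is removed, $A=\{y_1,\dots,y_k\}$. Hence the loop uses at most $T\Phi+N$ votes.

Each finalist contributes more than $1/M$ to the sum for this ordering, so there are at most $M\Phi$ finalists. Within a cell of mesh 1, $\kappa\ge(1+e)^{-d}\ge4^{-d}$. When the first finalist of a cell is removed, its other finalists are still in $A$, so the cell has at most $4^dM$ finalists. This proves the cost bound.

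For the error, note that $(a+b)(b+c)\ge b(a+c)$ for positive $a,b,c$. Applying this in each coordinate gives $\kappa(t,u)\ge\kappa(t,z)\kappa(z,u)$. Summing over $u\in A$,

$$\Lambda_A(t)\ge\kappa(t,z)\Lambda_A(z).\tag{2}$$

Draw an infinite sequence of votes for each candidate in advance. Fix a set $A\ni t$ with $\Lambda:=\Lambda_A(t)\ge M$, and let $\hat\mu_z$ be the mean of the first $n_A(z)$ votes on $z$. Put $W=\Lambda-2^{-d}$ and $w_z=\kappa(t,z)/W$ for $z\in A\setminus\{t\}$. These weights sum to one. If $t$ is removed from $A$, then

$$\hat\mu_t-\sum_zw_z\hat\mu_z\le0.\tag{3}$$

The left side has mean $\bar\Delta=\sum_zw_z\Delta_z$. By Jensen's inequality, $\bar\Delta^{-2}\le\sum_zw_z\Delta_z^{-2}\le H/W$. By (2), $n_A(z)\ge T\kappa(t,z)/\Lambda$. The squared coefficients of the individual votes in (3) therefore sum to

$$\frac1{n_A(t)}+\sum_z\frac{w_z^2}{n_A(z)}\le\frac\Lambda T\Big(1+\frac1W\Big).$$

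Hoeffding's inequality bounds the probability of (3) by

$$\exp\Big\{-\frac{2T}H\cdot\frac W\Lambda\cdot\frac W{W+1}\Big\}\le\exp\{-2(1-1/M)^2T/H\}.$$

If (3) fails for each of the at most $2^{N-1}$ such sets, then $t$ is a finalist. A given rival $z$ then matches or beats it with probability at most $\exp(-2^{d+1}T\Delta_z^2)\le\exp(-2T/H)$, by Hoeffding's inequality and (1). A union bound finishes the proof. □

### 4.2 The Cost of the Procedure

Next we bound $\Phi$. The difficulty is that the order of removal is arbitrary.

**THEOREM 2.** *For every mesh $h>0$,*

$$\Phi(U)\le\Big(\frac{h+19}\pi\Big)^d\sum_{j:N_j>0}\Big(2+\frac{dh}2+\ln N_j\Big).\tag{4}$$

*If $\sum_{y\in U}Q(y)\le1$ and all $q_i(y)\ge\rho/2$, then $\Phi(U)\le\bar\Phi$ for an explicit number*

$$\bar\Phi=(1+O(\ell^{-1/2}))\frac{d\,\ell^{d+1}}{2\pi^d}.$$

PROOF. *Step 1: a symmetric kernel.* Let $\psi(s)=1/(e^{s/2}+e^{-s/2})$, so that $\int_{\mathbb R}\psi=\pi$. Put $\Psi(y,z)=\prod_i\psi(s_i(y)-s_i(z))$ and $m_y=\sqrt{Q(y)}$. Then

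$$\kappa(y,z)=\Psi(y,z)\,m_z/m_y.$$

For $a=e^{-s}$ and $b=e^{-s'}$,

$$\psi(s-s')=\frac{\sqrt{ab}}{a+b}=\int_0^\infty\sqrt a\,e^{-au}\,\sqrt b\,e^{-bu}\,du.$$

Hence $\langle\nu,\nu'\rangle=\iint\prod_i\psi(s_i-s_i')\,d\nu(s)\,d\nu'(s')$ is a positive semidefinite form on finite signed measures.

*Step 2: an energy bound.* Let $D=((h+19)/\pi)^d$. We claim that every subset $V$ of a cell satisfies

$$\sum_{y,z\in V}\Psi(y,z)m_ym_z\ge\frac1D\Big(\sum_{y\in V}m_y\Big)^2.\tag{5}$$

Translate the cell into $[0,h]^d$. Let $\nu$ be Lebesgue measure on $[0,h]$ plus a mass of 4 at each endpoint. For $s\ge0$ we have $\int_s^\infty\psi\le2e^{-s/2}\le4\psi(s)$. The two masses thus make up for the missing tails, and $\int\psi(s-u)\,d\nu(u)\ge\pi$ on $[0,h]$. In one dimension,

$$\langle\nu,\nu\rangle\le\pi h+8\pi+32\le\pi(h+19).$$

Let $m$ place mass $m_y$ at $s(y)$ for each $y\in V$. Cauchy–Schwarz gives

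$$\pi^{2d}\Big(\sum_{y\in V}m_y\Big)^2\le\langle m,\nu^{\otimes d}\rangle^2\le\langle m,m\rangle\,\pi^d(h+19)^d,$$

which is (5).

*Step 3: one cell.* Fix an ordering $\preceq$ of $U$ and a cell with $n$ members. For $y$ in the cell, let $b_y=\sum\Psi(y,z)m_z$, summed over members $z\preceq y$ of that cell. Ignoring other cells only reduces loads, so the cell contributes at most $\sum_ym_y/b_y$ to the sum defining $\Phi$. By symmetry of $\Psi$ and (5),

$$\sum_{y\in V}m_yb_y\ge\frac1{2D}\Big(\sum_{y\in V}m_y\Big)^2\tag{6}$$

for every subset $V$ of the cell.

Now relabel the members so that $b_1\le\dots\le b_n$. Put $\sigma_k=m_1+\dots+m_k$, $\sigma_0=0$, and $a_k=(\sigma_k+\sigma_{k-1})/(2D)$. Then $\sum_{i\le k}m_ia_i=\sigma_k^2/(2D)$. By (6), all partial sums of $m_k(b_k-a_k)$ are nonnegative. The numbers $1/(a_kb_k)$ are positive and nonincreasing, so summation by parts gives

$$\sum_k\frac{m_k}{a_k}-\sum_k\frac{m_k}{b_k}=\sum_k\frac{m_k(b_k-a_k)}{a_kb_k}\ge0.$$

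Using $2(u-v)/(u+v)\le\ln(u/v)$ for $u\ge v>0$, we obtain

$$\sum_k\frac{m_k}{b_k}\le D\sum_k\frac{2(\sigma_k-\sigma_{k-1})}{\sigma_k+\sigma_{k-1}}\le D\Big(2+\ln\frac{\sigma_n}{\sigma_1}\Big).$$

Within a cell, $\sigma_n/\sigma_1\le ne^{dh/2}$. Summing over cells proves (4).

*Step 4: the uniform bound.* Take $h=\sqrt\ell$. Each index $j_i$ lies between $0$ and $\lfloor(\ell+1)/h\rfloor$. Since the total probability is at most one, $\ln N_j\le h(|j|+d)$. The average of $h|j|$ over all possible indices is at most $d(\ell+1)/2$. So we may take

$$\bar\Phi=\Big(\frac{(h+19)(\ell+1+h)}{\pi h}\Big)^d\Big(2+\frac{d(\ell+1+3h)}2\Big).\qquad\square$$

### 4.3 Estimating the Proposal Probabilities

Run $R$ rollouts. Let $R_v$ count the visits to node $v$, and write $v^-$ for its parent. For a visited node put $\hat q(v)=R_v/R_{v^-}$. Estimates for very rare candidates may be poor, but their combined effect on $H$ is small.

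**LEMMA 1.** *Let $0<\varepsilon\le1/3$ and $Q=Q(t)$. With probability at least $1-c_I\exp(-\varepsilon^2RQ/3)$, where $c_I$ depends only on the tree, the following hold:*

*(a) every node $v$ on the path to $t$ has $|R_v-\mathbb ER_v|\le\varepsilon\,\mathbb ER_v$, and hence $q_i(t)/2\le\hat q_i(t)\le2q_i(t)$;*

*(b) $\Xi:=\sum_v\big(R_v-(1+\varepsilon)q(v)R_{v^-}\big)_+\le\varepsilon RQ$, where the sum is over non-root nodes;*

*(c) for every list of visited leaves containing $t$, the complexity $\hat H$ computed from $\hat q$ and the true gaps is at most $(1+O(\varepsilon))H$.*

PROOF. Since $\mathbb ER_v\ge RQ$ on the path to $t$, Chernoff's bound shows that (a) fails with probability at most $2d\exp(-\varepsilon^2RQ/3)$.

For (b), fix a set $V$ of non-root nodes and let $\Xi_V=\sum_{v\in V}(R_v-(1+\varepsilon)q(v)R_{v^-})$. Each task adds $\xi-(1+\varepsilon)r$ to this sum, where $\xi$ indicates a response in $V$ and $r$ is the conditional probability of such a response. Conditionally on the past,

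$$\mathbb E(1+\varepsilon)^{\xi-(1+\varepsilon)r}\le\exp\{r(\varepsilon-(1+\varepsilon)\ln(1+\varepsilon))\}\le1.$$

Markov's inequality gives $P(\Xi_V>\varepsilon RQ)\le(1+\varepsilon)^{-\varepsilon RQ}\le e^{-\varepsilon^2RQ/3}$. As $\Xi=\max_V\Xi_V$, a union bound proves (b).

We deduce (c) from (a) and (b). Let $f_i(x)=x/(x+q_i(t))$. This function is increasing and $1/q_i(t)$-Lipschitz, with $f_i(0)=0$ and $f_i((1+\varepsilon)x)\le(1+\varepsilon)f_i(x)$. For nonnegative numbers,

$$\prod_ia_i\le\prod_ib_i+\sum_j(a_j-b_j)_+\prod_{i\ne j}a_i.$$

Taking $a_i=f_i(\hat q_i(z))$ and $b_i=(1+\varepsilon)f_i(q_i(z))$ yields $\prod_if_i(\hat q_i(z))\le(1+\varepsilon)^d\kappa(t,z)+r_z$, where

$$r_z=\frac1Q\sum_j\big(\hat q_j(z)-(1+\varepsilon)q_j(z)\big)_+\prod_{i\ne j}\hat q_i(z).$$

Sum the $j$th term over the visited leaves below a node $v$ at depth $j$. The factors with $i<j$ multiply to $R_{v^-}/R$, and the products of those with $i>j$ sum to at most one. Hence $\sum_zr_z\le\Xi/(RQ)\le\varepsilon$.

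By (a), $\hat q_i(t)\ge q_i(t)/\beta$ with $\beta=(1+\varepsilon)/(1-\varepsilon)$. Therefore $\hat\kappa(t,z)\le\beta^d\prod_if_i(\hat q_i(z))$. With (1), this gives $\hat H\le\beta^d\big((1+\varepsilon)^d+2^d\varepsilon\big)H$. □

### 4.4 Dividing the Budget among the Phases

Algorithm 1 combines the two procedures. The rollouts can be run phase by phase, so no phase is ever reopened. If $U$ is empty or $T\le0$, the algorithm gives up.

> **Algorithm 1** RareFix (depth $d$)
>
> 1: **Inputs:** $B$, the prices, and $\rho$. Set $\varepsilon=\ell^{-1/2}$, $M=\ell^{1/2}$ and $\bar F=4^dM(\ell+2)^d$.
>
> 2: Run $\lfloor\varepsilon B/c^P\rfloor$ rollouts and compute $\hat q$.
>
> 3: Let $U$ be the visited leaves with $\hat q_i\ge\rho/2$ for all $i$.
>
> 4: Set $T=\big((1-\varepsilon)B/c^Z-2|U|\big)/\big(\bar\Phi+2^{d+1}\bar F\big)$.
>
> 5: Return the output of WeightedReject on $U$, using $\hat q$.

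**THEOREM 3.** *(i) On depth-$d$ instances, RareFix has overhead at most $(1+O(\ell^{-1/2}))\,d\,\ell^{d+1}/(4\pi^d)$.*

*(ii) Under Assumptions 1–4, RareFix with $d=1$, preceded by a position-selection step, solves FFV in one pass with overhead at most $(1+O(\ell^{-1/2}))\,\ell^2/(4\pi)$.*

PROOF. (i) The estimated leaf probabilities sum to at most one. Hence $|U|\le(2/\rho)^d$ and, by Theorem 2, $\Phi(U)\le\bar\Phi$. At most $(\ell+2)^d$ cells of mesh 1 are nonempty. By Theorem 1, the budget is always respected.

On the event of Lemma 1, $t\in U$ and $\hat H\le(1+O(\varepsilon))H$. So the exponent is at least

$$\min\Big\{\frac{\varepsilon^3Q(t)}{3c^P},\ \frac{2(1-O(\varepsilon))}{c^ZH(\bar\Phi+2^{d+1}\bar F)}\Big\}.$$

The first term is at least $1/(3\ell^{3/2}C)$. Both $3\ell^{3/2}$ and $\bar F$ are $O(\ell^{d+1/2})$, so the overhead is at most $(1+O(\varepsilon))\bar\Phi/2$.

(ii) We first solve the position problem with overhead $O(\ell)$. Spend half of its budget on Find tasks and keep

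$$U=\{x:\hat p_x\ge\rho/2\ \text{ and }\ \hat p_x\ge\tfrac13\max_{x'}\hat p_{x'}\}.$$

Apply Lemma 1 with $\varepsilon=1/3$. Part (a) gives $\hat p_{x^t}\ge\frac23p_{x^t}$. Part (b) and Assumption 1 give $\hat p_x\le\frac53p_{x^t}$ for every $x$. Thus $x^t\in U$.

All weights within $U$ are at least $1/4$, and $|U|\le2/\rho$. Hence $\Phi(U)\le4(1+\ln(2/\rho))$. Spend the other half on WeightedReject with $M=2$, using Fix tasks as votes. Theorem 1 and Lemma 1(c) give overhead $O(\ell)$.

Give this step the budget $\ell^{-1/2}B$. Its exponent with respect to $B$ is $\Omega(1/(\ell^{3/2}C))$. Run Algorithm 1 at the selected position with the remaining budget. Part (i) and a union bound complete the proof. □

## 5. MATCHING LOWER BOUNDS

We now show that both constants in Theorem 3 are optimal. In our lower bounds the algorithm may know the whole tree, including its probabilities, and may vote on any leaf.

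### 5.1 A Fixed Proposal Distribution

Fix a tree with leaves $1,\dots,N$ and all edge probabilities at least $\rho$. Choose rates $0<\mu_k^0<1/2<\mu_k^1<1$. Let $I_k$ be the instance in which leaf $k$ has rate $\mu_k^1$ and every other leaf $i$ has rate $\mu_i^0$. Let $J_k=\mathrm{kl}(\mu_k^0\,\|\,\mu_k^1)$ be the Bernoulli relative entropy. The next lemma is a standard change of measure [3, 13].

**LEMMA 2.** *If an algorithm has exponent at least $e_k\in[0,\infty)$ on $I_k$ for every $k$, then*

$$\sum_k\frac{e_k}{J_k}-\max_k\frac{e_k}{J_k}\le\frac1{c^Z}.$$

PROOF. Run the algorithm on a crowd with all rates $\mu_i^0$. Let $\tau_k$ be the expected number of votes on $k$, and let $\omega_k$ be the probability of returning $k$. Then $\sum_k\tau_k\le B/c^Z$ and $\sum_k\omega_k\le1$.

This crowd differs from $I_k$ only in votes on $k$. By the chain rule, the relative entropy between the transcripts is $\tau_kJ_k$. Data processing, applied to the event that $k$ is not returned, gives

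$$\tau_kJ_k\ge(1-\omega_k)\ln\frac1{P_{I_k}(\text{error})}-\ln2\ge(1-\omega_k)e_kB-o(B).$$

Divide by $BJ_k$, sum over $k$, and let $B\to\infty$. □

Take one position and two equally likely fixes, with rates approaching $1/2$. The lemma shows that no positive exponent holds uniformly under Assumptions 1–3. The rate in Theorem 4 of [17] therefore needs a dependence on the gaps, which the SR bound of [1] has.

**THEOREM 4.** *On the instances with a given tree, all of whose edge probabilities are at least $\rho$, every algorithm has overhead at least $(\Phi-2^d)/2$. This remains true if a fixed constant is added to $C$.*

PROOF. Number the leaves in an order attaining $\Phi$, and put $\Lambda_k=\sum_{i\le k}\kappa(k,i)\ge2^{-d}$. For small $\delta>0$, set

$$\eta_k=\delta^{2(N-k)+1},\qquad\mu_k^0=\tfrac12-\delta\eta_k,\qquad\mu_k^1=\tfrac12+\eta_k.$$

In $I_k$ we have $\Delta_i\ge\eta_k$ for $i\le k$ and $\Delta_i\ge\eta_k/\delta$ for $i>k$. Thus $H(I_k)\le(\Lambda_k+N\delta^2)/\eta_k^2$.

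As $\delta\to0$, we have $J_k=(2+o(1))\eta_k^2$, while the other terms of $C$ stay fixed. Hence $C(I_k)J_k\le2c^Z\Lambda_k+o(1)$. If the overhead is $\lambda$, apply Lemma 2 with $e_k=1/(\lambda C(I_k))$. Its left side is nondecreasing in each $e_k/J_k$, so letting $\delta\to0$ gives

$$2\lambda\ge\sum_k\frac1{\Lambda_k}-\max_k\frac1{\Lambda_k}\ge\Phi-2^d.\qquad\square$$

### 5.2 Zipf's Law Is a Worst Case

It remains to find an ordering with small loads. We interleave the cells, drawing from each at a rate inversely proportional to the square root of its proposal probability.

**LEMMA 3.** *For every mesh $h>0$, we have $\Phi\ge\Gamma^{-1}\sum_j\ln(1+N_j)$, where $\Gamma=(e^h(\pi+h)/h)^d$.*

PROOF. Give the $k$th member of cell $j$ the *key* $ke^{-h|j|/2}$, and sort all candidates by increasing key. Let $y$ be the $k$th member of cell $j$. At most

$$x_l=k\,e^{h(|l|-|j|)/2}$$

members of cell $l$ come no later than $y$.

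For $z$ in cell $l$, we have $s_i(z)-s_i(y)\ge h(l_i-j_i)-h$. Since $1/(1+e^u)=e^{-u/2}\psi(u)$,

$$\kappa(y,z)\le\bar\kappa_l:=e^{dh}\,e^{-h(|l|-|j|)/2}\prod_i\psi(h(l_i-j_i)).$$

The function $\psi$ is even and decreases on $[0,\infty)$, so $\sum_{r\in\mathbb Z}\psi(hr)\le\frac12+\frac\pi h$. The load of $y$ among itself and its predecessors is therefore at most

$$\sum_lx_l\bar\kappa_l\le k\Gamma.\tag{7}$$

Sum $1/(k\Gamma)$ over $k\le N_j$ and over $j$. □

**THEOREM 5.** *The optimal overhead on depth-$d$ instances is*

$$(1+O(\ell^{-1/2}))\frac{d\,\ell^{d+1}}{4\pi^d}.$$

*The optimal overhead for FFV under Assumptions 1–4 is*

$$(1+O(\ell^{-1/2}))\frac{\ell^2}{4\pi}.$$

PROOF. The upper bounds are Theorem 3. For the lower bounds, let $L=\lfloor e^\ell/(\ell+1)\rfloor$ and $Z=\sum_{k\le L}1/k\le\ell+1$. Give every internal node $L$ children, with probabilities $1/(kZ)\ge\rho$ for $k=1,\dots,L$.

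Take $h=\ell^{-1/2}$, and let $\mathcal J$ be the set of integers $r$ with $3\ln\ell\le hr\le\ell-3\ln\ell$. For $r\in\mathcal J$, the interval $[e^{hr}/Z,\,e^{h(r+1)}/Z)$ lies in $[1,L]$ and has length at least $he^{hr}/Z\ge2$. It therefore contains at least $he^{hr}/(2Z)$ integers. It follows that

$$\ln N_j\ge h|j|-O(\ln\ell)\qquad\text{for }j\in\mathcal J^d.$$

We have $|\mathcal J|=(\ell-O(\ln\ell))/h$, and the average of $hr$ over $\mathcal J$ is $\ell/2+O(h)$. Lemma 3 gives

$$\Phi\ge\Gamma^{-1}\sum_j\ln(1+N_j)\ge(1-O(\ell^{-1/2}))\frac{d\,\ell^{d+1}}{2\pi^d}.\tag{8}$$

Theorem 4 now proves the first claim.

For FFV, take a single position whose Fix responses follow this distribution with $d=1$. Assumptions 1–4 hold and Find tasks reveal nothing. The position terms add only the constant $c^X+2c^Y$ to $C$, so Theorem 4 applies again. □

### 5.3 Where the Loss Comes From

The sharp constant uses extremely small voting margins. The order of growth does not need them.

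**PROPOSITION 1.** *For fixed prices, the optimal depth-$d$ overhead is $\Omega(\ell^{d+1})$ even if all approval rates differ from $1/2$ by at least $\rho^{3d}/4$.*

PROOF. Use the tree and mesh of Theorem 5. The keys of Lemma 3 lie in $[\rho^{d/2},\rho^{-d}]$. Put $\eta_y=\rho^{2d}\,\mathrm{key}(y)/4$, $\mu_y^0=\frac12-\eta_y$ and $\mu_y^1=\frac12+\eta_y$. Then $J_y=O(\eta_y^2)$ and $\eta_y^2\le Q(y)$.

Let $y$ be the $k$th member of cell $j$. In $I_y$ we have $\Delta_z\ge\max\{\eta_y,\eta_z\}$. The sum of $\eta_y^2/\Delta_z^2$ over cell $l$ is thus at most $\sum_{r\ge1}\min\{1,x_l^2/r^2\}\le2x_l$. By (7), $\eta_y^2H(I_y)\le2k\Gamma$, so $C(I_y)J_y=O(k\Gamma)$. Lemma 2 and (8) finish the proof. □

Finally, side information removes the loss. In particular, an informed agent can attain an exponent of order $1/C$.

**PROPOSITION 2.** *If the agent is told $q_1(t),\dots,q_d(t)$, the optimal depth-$d$ overhead is $\Theta(\ell)$. If it is also told $H$, the overhead is $O(1)$.*

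PROOF. Spend $B/2$ on rollouts and keep the leaves with $\hat q_i\in[q_i(t)/2,\,2q_i(t)]$ for all $i$. This list has at most $(2/\rho)^d$ members and all its weights are at least $5^{-d}$, so $\Phi=O(\ell)$. On the event of Lemma 1 with $\varepsilon=1/3$, it contains $t$ and $\hat H=O(H)$. Theorem 1 with $M=2$ gives overhead $O(\ell)$.

For the converse, give every internal node $\lfloor1/\rho\rfloor$ equally likely children. The side information is then the same on all instances, and $\Phi=2^d\sum_{k\le N}1/k=\Omega(\ell)$. Apply Theorem 4.

For the last claim we use UCB-E [1, Theorem 1]. Suppose it has $n$ votes, $N$ arms and an upper bound $\bar H$ on the sum of inverse squared gaps, with the best arm assigned the smallest gap. Then it errs with probability at most $2nN\exp(-(n-N)/(18\bar H))$. On the event above, that sum for our list is at most $5^d\hat H=O(H)$, so the agent can choose $\bar H=O(H)$. □

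## 6. CONCLUSIONS

We determined how close a budget limited FFV algorithm can come, on all instances at once, to the cost of separating the right answer from the rivals proposed before it. Under Assumptions 1–4, the optimal loss in the exponent is asymptotic to $\ln^2(1/\rho)/(4\pi)$. One logarithm is familiar from best arm identification. The other pays for not knowing how popular the right correction is, and each further unchecked phase multiplies the loss by another. RareFix attains the bound in one pass, so the loops suggested in [17] cannot improve this worst-case ratio to first order.

Our results concern exponents. The prefactors in Theorem 1 and Lemma 1 are exponential in the number of candidates, and we have not tested RareFix at practical budgets. The constants also refer to the cost $C$ of Section 3, which for FFV charges for settling the position before the correction. Two natural next steps are to obtain polynomial prefactors and to find the overhead for a cost that lets Verify votes resolve close positions.

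## 7. REFERENCES

[1] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

[2] M. S. Bernstein et al. Soylent: a word processor with a crowd inside. *UIST*, 2010.

[3] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

[4] F. R. K. Chung, D. J. Hajela, and P. D. Seymour. Self-organizing sequential search and Hilbert's inequalities. *Journal of Computer and System Sciences*, 36(2), 1988.

[5] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

[6] S. Dughmi, M. Haghifam, and Y. H. Kalayci. Adaptive generate-rank-verify: inference-time search with costly verification. arXiv:2605.17609, 2026.

[7] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[8] X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

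[9] O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. *FOCS*, 2016.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[11] K. Jamieson, D. Haas, and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.

[12] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. arXiv:1110.3564, 2011.

[13] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[14] A. Khetan and S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. *NIPS*, 2016.

[15] T. Leinster and M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 18(3), 2016.

[16] T. Lykouris, É. Tardos, and D. Wali. Feedback graph regret bounds for Thompson Sampling and UCB. *ALT*, 2020.

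[17] L. Tran-Thanh, T. D. Huynh, A. Rosenfeld, S. D. Ramchurn, and N. R. Jennings. BudgetFix: budget limited crowdsourcing for interdependent task allocation with quality guarantees. *AAMAS*, 2014.

[18] L. Tran-Thanh, T. D. Huynh, A. Rosenfeld, S. D. Ramchurn, and N. R. Jennings. Crowdsourcing complex workflows under budget constraints. *AAAI*, pages 1298–1304, 2015.

[19] P.-A. Wang, R.-C. Tzeng, and A. Proutiere. Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*, 2023.

[20] Y. Zhao, C. J. Stephens, C. Szepesvári, and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. *ICML*, 2023.
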